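\documentclass{article}
\usepackage{mathptmx}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{natbib}

\newcommand{\eps}{\epsilon}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{{\cal H}}
\newcommand{\F}{{\cal F}}
\newcommand{\G}{{\cal G}}
\newcommand{\X}{{\cal X}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}{\noindent\emph{Proof:} }
\newcommand{\fin}{\hfill$\square$\medskip}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Sharp conditions for the uniform entropy of dot product classes for functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The uniform entropy of a class of dot product functionals is studied, for bounded sets of directions and of curves in $L^2$. Pollard's entropy integral is bounded by a constant multiple of a series of widths of the two sets, and the bound is attained, up to an absolute constant, after a suitable orthogonal transformation of the directions. When the curves range over a ball, this characterizes Pollard's condition and shows that it is preserved by convex hulls. The integrability of $\sqrt{\log N}$, assumed by B\'arcenas, Ortega and Quiroz for the covering numbers $N$ of the directions, can be replaced by that of $\log^+\log N$. Examples made of smooth functions show that no weaker bound on $N$ is enough.
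\end{abstract}

\section{Introduction}\label{intro}

Many procedures in functional data analysis begin by replacing each curve with its dot products against a few chosen functions; see \citet{rs} and \citet{hk}. When these functions are estimated from the sample, one is led to an empirical process indexed by all the directions that might be selected. A standard tool for such processes is the uniform entropy condition of \citet{poll}, which does not depend on the law of the data. An account of its uses is given in \citet{vdvw}.

Let $\G$ and $\X$ be nonempty bounded subsets of $L^2(J)$, $J=[0,1]$. The first contains the directions and the second the curves. Each $g\in\G$ defines a functional $G_g(x)=\ip{x}{g}$ on $\X$, and $\cH=\{G_g:g\in\G\}$ is the dot product class. Write $N_2(\eps,\cH)$ for the supremum, over probability measures $Q$ on $\X$, of the $\eps$-covering number of $\cH$ in $L^2(Q)$. Pollard's condition is the finiteness of
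\begin{equation}\label{I}
I(\G,\X)=\int_0^\infty\sqrt{\log N_2(\eps,\cH)}\dd\eps .
\end{equation}
The problem considered here is to find which sets of directions satisfy it.

Several authors have worked on related questions. \citet{dud} uses ellipsoids to show that a universal Donsker class need not satisfy Pollard's condition. \citet{gz} prove that a bounded class satisfying it is, under measurability assumptions, Donsker uniformly in the law, and that the unit ball of a Hilbert space, acting on itself, is not. \citet{wss} bound the covering numbers of linear classes through entropy numbers of operators. \citet{ms} express the shattering dimension of a convex symmetric set of functionals, on a convex symmetric domain, through a factorization constant, and compute it for pairs of $\ell_p$ balls. \citet{rv} show that the uniform entropy integral of any class is equivalent to the integral of the square root of its shattering dimension. These two papers are the closest to our lower bounds. Together they reduce the convex symmetric case to a factorization problem at each scale. For kernel classes, \citet{stein} compares entropy numbers and widths with polynomial decay, and \citet{takh} relates Kolmogorov widths to the eigenvalues of the kernel operator under the least favorable measure.

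Our starting point is the work of \citet{boq} on the two-sample problem. Their Proposition 1 assumes that $\G\subset\X$, that $\G$ has a square integrable envelope, that the curves are bounded in $L^2(J)$ and that
\begin{equation}\label{boq}
\int_0^1\sqrt{\log N_2(\eps,\G,\lambda)}\dd\eps<\infty,
\end{equation}
where $\lambda$ is Lebesgue measure. The conclusion is that $I(\G,\X)<\infty$. The proof transfers each cover of $\G$ to $\cH$ by the Cauchy--Schwarz inequality, and the result is then used to obtain a chi-square limit for quadratic forms in estimated directions.

The present work determines how far that proposition can be improved. Let $b_n(\G)$ be the largest possible value of the smallest width of an $n$-dimensional orthogonal projection of $\G$, and let $d_n(\X)$ be the Kolmogorov widths of $\X$. For arbitrary nonempty bounded sets, with no convexity, compactness or regularity assumption, we prove that
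\begin{equation}\label{main}
\sup_U I(U\G,\X)\ \asymp\ \sum_{n\geq1}\frac{b_n(\G)\,d_{n-1}(\X)}{n}.
\end{equation}
Here $U$ runs over the orthogonal transformations of $L^2(J)$, and $\asymp$ denotes equality up to absolute constant factors. If the series diverges, a single $U$ makes the integral infinite. When either set is a ball centered at the origin the supremum is not needed, and (\ref{main}) is a necessary and sufficient condition. In particular, for curves ranging over such a ball, Pollard's condition holds exactly when $\sum b_n(\G)/n<\infty$. It is then inherited by the convex hull of $\G$, which is false for general classes of functions.

Three applications are given. The first shows that (\ref{boq}) can be replaced by
\begin{equation}\label{loglog}
\int_0^1\log^+\log N_2(\eps,\G,\lambda)\dd\eps<\infty,
\end{equation}
and that this is the weakest bound on the covering numbers of $\G$ that suffices for every bounded $\X$. Thus a metric entropy of size $\exp(\eps^{-\alpha})$ is admissible for $\alpha<1$, and not for $\alpha=1$, whereas (\ref{boq}) already fails for an entropy of size $\eps^{-2}$. The sufficiency of (\ref{loglog}) is also within reach of the multiplicativity arguments of \citet{wss}, but (\ref{main}) covers sets that have no finite cover at small scales. The second application concerns directions and curves with concave moduli of continuity $\varphi$ and $\psi$, where the exact condition is $\int_0^1\varphi(t)\psi(t)\dd t/t<\infty$. The third gives the exact condition, in terms of best $n$-term approximation, for curves in a ball and directions whose set of coefficients is invariant under changes of sign.

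All the lower bounds concern the entropy condition. For one fixed law on a bounded set, the central limit theorem in Hilbert space makes $\cH$ a Donsker class whenever $\G$ is bounded, and we do not claim that the chi-square limit of \citet{boq} fails in our examples.

Section \ref{sec2} defines the widths. Section \ref{sec3} proves the two halves of (\ref{main}) and treats the case of a ball. The applications are in section \ref{sec4}.

\section{A series of widths for dot product classes on functional data}\label{sec2}

Throughout, $\|\cdot\|$ is the norm of $L^2(J)$, $B$ is its closed unit ball, $P_E$ is the orthogonal projection on a subspace $E$, and $|\cdot|$ is the Euclidean norm. The letters $c$ and $C$ stand for positive absolute constants, which may change from line to line. Covering numbers are defined with closed balls and arbitrary centers; other conventions change (\ref{I}) by a factor of at most two. Sections \ref{sec2} and \ref{sec3} apply to any real, separable, infinite-dimensional Hilbert space.

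Let $\Delta$ be the diameter of $\G$ and $R=\sup_{x\in\X}\|x\|$. Then $N_2(\eps,\cH)=1$ for $\eps\geq\Delta R$. The width of $\G$ in the direction $x$ is
\[
\omega(x)=\sup_{g,g'\in\G}\ip{x}{g-g'},
\]
a seminorm with $\omega(x)\leq\Delta\|x\|$. Define
\begin{align*}
b_n(\G)&=\sup_{\dim E=n}\ \min_{x\in E,\ \|x\|=1}\omega(x),&& n\geq1,\\
d_n(\X)&=\inf_{\dim V\leq n}\ \sup_{x\in\X}\dist(x,V),&& n\geq0,
\end{align*}
where $E$ and $V$ are linear subspaces. The $b_n$ are the Bernstein numbers of the map that sends $x$ to the bounded function $(g,g')\mapsto\ip{x}{g-g'}$. Both sequences are nonincreasing, with $b_1=\Delta$ and $d_0=R$, and neither changes under orthogonal transformations. The series of interest is
\[
S(\G,\X)=\sum_{n\geq1}\frac{b_n(\G)\,d_{n-1}(\X)}{n}.
\]
Both $I$ and $S$ are homogeneous of degree one in each argument, and both vanish if $\Delta R=0$. Since a subspace of dimension $n+1$ contains a unit vector orthogonal to any given $n$-dimensional subspace,
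\begin{equation}\label{bd}
b_{n+1}(\G)\leq 2d_n(\G).
\end{equation}

The measure in the definition of $N_2(\eps,\cH)$ may depend on $\eps$. Separated sets at different scales can therefore be added up, in the following way.

\begin{lem}\label{sum}
Let $\F$ be a class of functions and $M\subset\{0,1,2,\dots\}$. Suppose that for each $m\in M$ there are a probability measure $Q_m$ and at least $\exp(2^m/256)$ elements of $\F$ at mutual distances at least $a_m2^{-m/2}$ in $L^2(Q_m)$. Then the uniform entropy integral of $\F$ is at least $\frac1{128}\sum_{m\in M}a_m$.
\end{lem}

\pf For $\eps<\eps_m=a_m2^{-m/2}/2$ we have $\sqrt{\log N_2(\eps,\F)}\geq2^{m/2}/16$. A finite sum of distinct terms $2^{m/2}$ is at most four times the largest one. Hence
\[
\sqrt{\log N_2(\eps,\F)}\geq\frac1{64}\sum_{m\in M}2^{m/2}\mathbf 1\{\eps<\eps_m\},
\]
and it remains to integrate. \fin

In the explicit examples, the separated sets come from the Varshamov--Gilbert bound. By Hoeffding's inequality, at most $2^ne^{-n/8}$ sign vectors differ from a given one in fewer than $n/4$ places. A greedy selection then gives a set $Z_n\subset\{-1,1\}^n$ with
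\begin{equation}\label{vg}
\#Z_n\geq e^{n/8},\qquad |z-z'|\geq\sqrt n\quad\text{for distinct }z,z'\in Z_n.
\end{equation}

\section{Upper and lower bounds for the uniform entropy integral}\label{sec3}

We recall the standard facts that will be used; see \citet{lt} and \citet{blm}. Let $\xi$ be a centered Gaussian vector in $L^2(J)$, with $\esp\ip{\xi}{v}^2\leq\sigma^2\|v\|^2$ for all $v$.

\begin{itemize}
\item[(i)] If $p$ is a seminorm with $p\leq L\|\cdot\|$, then
\[
\mathbb P\big(|p(\xi)-\esp p(\xi)|>t\big)\leq2\exp\big(-t^2/(2L^2\sigma^2)\big).
\]
\item[(ii)] (Sudakov's inequality.) If $\esp\ip{\xi}{g_i-g_j}^2\geq\delta^2$ for $1\leq i<j\leq N$, then $\delta\sqrt{\log N}\leq C\,\esp\max_i\ip{\xi}{g_i}$.
\item[(iii)] The expected maximum of $N$ centered Gaussian variables of variance at most $s^2$ is at most $s\sqrt{2\log N}$.
\item[(iv)] A subset of a ball of radius one in $\R^k$ contains an $\eta$-net with at most $(1+2/\eta)^k$ points.
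\end{itemize}
Also, a standard Gaussian vector $\gamma$ in $\R^k$ satisfies $\esp|\gamma|\geq k^{-1/2}\sum_i\esp|\gamma_i|\geq\frac34\sqrt k$.

The first lemma is the argument of \citet{mil71} for Dvoretzky's theorem, in the form that we need.

\begin{lem}\label{gauss}
Let $\xi_1,\dots,\xi_k$ be independent copies of $\xi$, and put $\Gamma a=\sum_ia_i\xi_i$ for $a\in\R^k$. If $p\leq L\|\cdot\|$ is a seminorm then, with probability at least $9/10$, every unit vector $a$ satisfies
\begin{equation}\label{dv}
\tfrac34\esp p(\xi)-5L\sigma\sqrt k\ \leq\ p(\Gamma a)\ \leq\ \tfrac54\esp p(\xi)+5L\sigma\sqrt k.
\end{equation}
Moreover, if $\tau^2=\esp\|\xi\|^2$, then
\begin{equation}\label{width}
\esp\,\omega(\xi)\leq2\,b_k(\G)\,\tau+14\,\Delta\sigma\sqrt k .
\end{equation}
\end{lem}

\pf Write $\mu=\esp p(\xi)$ and $t=4L\sigma\sqrt k$. Take a $1/5$-net of the unit sphere with at most $11^k$ points. For a unit vector $a$, $\Gamma a$ has the law of $\xi$. By (i), $|p(\Gamma a)-\mu|\leq t$ on the whole net, outside an event of probability at most $2\cdot11^ke^{-8k}<1/10$. In that case the maximum $A$ of $p(\Gamma a)$ on the sphere satisfies $A\leq\mu+t+A/5$, and the minimum is at least $\mu-t-A/5$. This gives (\ref{dv}).

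Now fix a realization for which (\ref{dv}) holds both for $\omega$ and for $\|\cdot\|$. If the lower bound for $\omega(\Gamma a)$ is not positive, (\ref{width}) is immediate. Otherwise $\Gamma$ is injective, and its range may be used in the definition of $b_k$. Therefore
\[
\tfrac34\esp\,\omega(\xi)-5\Delta\sigma\sqrt k\leq b_k\big(\tfrac54\tau+5\sigma\sqrt k\big).
\]
Since $b_k\leq\Delta$, (\ref{width}) follows. \fin

\begin{prop}\label{upper}
For all nonempty bounded sets $\G,\X\subset L^2(J)$, we have $I(\G,\X)\leq C\,S(\G,\X)$.
\end{prop}

\pf We may assume $\Delta=R=1$, so that $S\geq1$. Fix a probability measure $Q$ on $\X$, let $X$ have law $Q$, and fix an integer $k\geq1$. Choose a subspace $V$ of dimension at most $k^2$ with $\dist(x,V)\leq d_{k^2}+1/k$ for all $x\in\X$.

The second moment operator of $X-P_VX$ vanishes on $V$, and its trace is at most $\min\{1,(d_{k^2}+1/k)^2\}$. Enlarge $V$ to a subspace $W$ by adding eigenvectors for its $k^2$ largest positive eigenvalues, or for all of them if there are fewer. Then $\dim W\leq2k^2$, and the second moment operator $T$ of $X-P_WX$ satisfies
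\[
\operatorname{tr}T\leq(d_{k^2}+1/k)^2,\qquad\|T\|\leq k^{-2}.
\]
For every $v$, the identity $\ip{X}{v}=\ip{X}{P_Wv}+\ip{X-P_WX}{v}$ gives
\begin{equation}\label{split}
\|G_v\|_{L^2(Q)}\leq\|P_Wv\|+\ip{Tv}{v}^{1/2}.
\end{equation}

Let $\xi$ be centered Gaussian with covariance $T$. By (\ref{width}) with $\sigma=1/k$,
\[
\esp\,\omega(\xi)\leq2b_kd_{k^2}+16k^{-1/2}.
\]
For $g_1,\dots,g_N\in\G$ we have $\esp\max_i\ip{\xi}{g_i}=\esp\max_i\ip{\xi}{g_i-g_1}\leq\esp\,\omega(\xi)$. By (ii), $\G$ can thus be partitioned into at most $\exp(k^4)$ sets whose diameter for the seminorm $\ip{Tv}{v}^{1/2}$ is at most $Ck^{-2}(b_kd_{k^2}+k^{-1/2})$. By (iv), it can also be partitioned into at most $(1+2k^3)^{2k^2}\leq\exp(Ck^4)$ sets whose diameter for $\|P_Wv\|$ is at most $2k^{-3}$.

Intersect the two partitions, apply (\ref{split}) and take $k=2^m$. The resulting bound does not depend on $Q$, so for all $m\geq0$,
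\[
\log N_2(\eps,\cH)\leq C\,16^m\qquad\text{if }\ \eps\geq\eps_m=C\,4^{-m}\big(b_{2^m}d_{4^m}+2^{-m/2}\big).
\]
Put $\eps_{-1}=1$. Given $0<\eps<1$, the least $m\geq0$ with $\eps\geq\eps_m$ exists and satisfies $\eps<\eps_{m-1}$. It follows that $\sqrt{\log N_2(\eps,\cH)}\leq C\sum_{m\geq0}4^m\mathbf 1\{\eps<\eps_{m-1}\}$, and so
\[
I(\G,\X)\leq C\Big(1+\sum_{m\geq0}b_{2^m}d_{4^m}\Big).
\]
By monotonicity, the last sum is at most $\sum_{m\geq0}b_{2^m}d_{2^m-1}\leq2S$. \fin

The lower bound requires two selections. The first deals with the possible lack of convexity of $\G$. A set can be wide in every direction of a subspace and still have few points, as the vertices of a cross-polytope show. After a further projection, however, it has exponentially many separated points.

\begin{lem}\label{pack}
Let $E$ be a subspace of dimension $n$ on which $\omega(x)\geq b\|x\|$, with $b>0$, and let $1000\,k\Delta^2\leq b^2n$. Then there are a $k$-dimensional subspace $E'\subset E$ and at least $\exp(k/256)$ elements of $\G$ whose projections on $E'$ are at mutual distances at least $b/25$.
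\end{lem}

\pf Let $\xi$ be a standard Gaussian vector of $E$, so that $\sigma=1$ and $\mu=\esp\,\omega(\xi)\geq\frac34b\sqrt n$. The hypothesis gives $5\Delta\sqrt k\leq\mu/4$ and, since $b\leq\Delta$, also $5\sqrt k\leq\sqrt n/4$. By Lemma \ref{gauss} there is a linear map $\Gamma:\R^k\to E$ such that
\[
\mu/2\leq\omega(\Gamma a)\leq3\mu/2,\qquad\|\Gamma a\|\leq2\sqrt n\qquad\text{for }|a|=1.
\]
Its range $E'$ has dimension $k$.

The width of the set $A=\Gamma^*\G\subset\R^k$ in the direction $a$ is $\omega(\Gamma a)$. Hence $A$ has diameter at most $3\mu/2$. Let $A_0$ be a maximal subset of $A$ with mutual distances at least $\mu/8$. Every point of $A$ is within $\mu/8$ of $A_0$, so $A_0$ has width at least $\mu/4$ in every unit direction. For a standard Gaussian vector $\gamma$ in $\R^k$, (iii) gives
\[
\frac\mu4\cdot\frac34\sqrt k\ \leq\ \esp\max_{u,u'\in A_0}\ip{\gamma}{u-u'}\ \leq\ 3\mu\sqrt{\log\#A_0}.
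\]
Thus $\log\#A_0\geq k/256$. Finally, $|\Gamma^*v|\leq2\sqrt n\,\|P_{E'}v\|$ for all $v$. Preimages in $\G$ of the points of $A_0$ therefore have projections at mutual distances at least $\mu/(16\sqrt n)\geq3b/64>b/25$. \fin

The second selection produces the measures. It is a weak form of restricted invertibility, proved by the random extraction of \citet{bt}.

\begin{lem}\label{points}
Suppose that $d_{n-1}(\X)>d>0$ and $4k^2R^2\leq d^2n$. Then there are $x_1,\dots,x_k\in\X$, spanning a $k$-dimensional subspace $F$, such that the uniform measure $Q$ on these points satisfies
\[
\|G_v\|_{L^2(Q)}\geq\frac{d}{2\sqrt k}\,\|P_Fv\|\qquad\text{for all }v\in L^2(J).
\]
\end{lem}

\pf Choose $y_1,\dots,y_n\in\X$ successively, each at distance greater than $d$ from the span of the previous ones. Let $e_1,\dots,e_n$ be their Gram--Schmidt orthonormalization and $c_{ij}=\ip{e_i}{y_j}$. Then $c_{jj}>d$ and $\sum_ic_{ij}^2\leq R^2$. Note that $k\leq n$, because $d<R$. For a uniformly chosen subset $A\subset\{1,\dots,n\}$ of size $k$,
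\[
\esp\sum_{i,j\in A,\ i\neq j}c_{ij}^2\leq\frac{k^2}{n^2}\,nR^2\leq\frac{d^2}4 .
\]
For some $A$, then, the matrix $(c_{ij})_{i,j\in A}$ is the sum of a diagonal matrix with entries greater than $d$ and a matrix of norm at most $d/2$. Call $x_1,\dots,x_k$ the corresponding $y_j$. By Bessel's inequality, $\|\sum_ja_jx_j\|\geq\frac d2|a|$ for all $a\in\R^k$. Writing $P_Fv=\sum_ja_jx_j$, we obtain
\[
\|P_Fv\|^2=\sum_ja_j\ip{x_j}{v}\leq\frac2d\,\|P_Fv\|\Big(\sum_j\ip{x_j}{v}^2\Big)^{1/2},
\]
which is the assertion. \fin

\begin{prop}\label{lower}
For all nonempty bounded sets $\G,\X\subset L^2(J)$ there is an orthogonal transformation $U$ of $L^2(J)$ such that $I(U\G,\X)\geq c\,S(\G,\X)$. This includes the case $S=\infty$, and it remains true if only finitely supported measures are allowed in (\ref{I}).
\end{prop}

\pf Again let $\Delta=R=1$. For $m\geq0$ put $n_m=2^{16m}$, $\beta_m=b_{n_m}(\G)$ and $\delta_m=d_{n_m-1}(\X)$. Since $\sum_{n_m\leq n<n_{m+1}}1/n\leq1+16\log2<13$,
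\[
S\leq13\Big(1+\sum_{m\geq1}\beta_m\delta_m\Big).
\]
Let $M=\{m\geq1:\beta_m\delta_m>2^{-m}\}$. Then
\begin{equation}\label{good}
\sum_{m\in M}\beta_m\delta_m\geq S/13-2 .
\end{equation}

Going through $M$ in increasing order, we construct subspaces $E_m$ and $F_m$ of dimension $2^m$, and unit vectors $u_m$ and $v_m$. All the $E_m$ and $u_m$ will be mutually orthogonal, and so will all the $F_m$ and $v_m$. Fix $m\in M$ and write $k=2^m$. Then $n_m=k^{16}$, and both $\beta_m$ and $\delta_m$ exceed $1/k$. The objects already chosen span, in each of the two families, a space of dimension at most $\sum_{1\leq j<m}(2^j+1)\leq2k$.

There is a subspace of dimension $n_m$ on which $\omega\geq\frac12\beta_m\|\cdot\|$. Its part orthogonal to the earlier $E_j$ and $u_j$ has dimension at least $n_m/2$. Lemma \ref{pack} applies to this part with $b=\beta_m/2$, because $8000k^3\leq k^{16}$ for $k\geq2$. We obtain $E_m$ and a set $\G_m\subset\G$, with at least $\exp(k/256)$ elements, such that
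\[
\|P_{E_m}(g-g')\|\geq\beta_m/50\qquad\text{for distinct }g,g'\in\G_m.
\]

Lemma \ref{points} applies with $n=n_m$, $d=\delta_m/2$ and $4k$ points, because $256k^4\leq k^{16}$. It gives a finitely supported measure $Q_m$ and a subspace $F$ of dimension $4k$. Choose a $k$-dimensional subspace $F_m\subset F$ orthogonal to the earlier $F_j$ and $v_j$. Then
\[
\|G_v\|_{L^2(Q_m)}\geq\frac{\delta_m}{8\sqrt k}\,\|P_{F_m}v\|\qquad\text{for all }v.
\]
The step is completed by taking any unit vectors $u_m$ and $v_m$ orthogonal to everything chosen so far in their respective families.

The orthogonal complements of $\bigoplus_mE_m$ and $\bigoplus_mF_m$ are both infinite-dimensional. This is clear if $M$ is finite, and otherwise they contain the $u_m$ and the $v_m$, respectively. Hence there is one orthogonal transformation $U$ with $UE_m=F_m$ for every $m\in M$. As $P_{F_m}U=UP_{E_m}$, distinct $g,g'\in\G_m$ satisfy
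\[
\|G_{Ug}-G_{Ug'}\|_{L^2(Q_m)}\geq\frac{\beta_m\delta_m}{400}\,2^{-m/2}.
\]
Lemma \ref{sum} and (\ref{good}) give $I(U\G,\X)\geq c\,(S/13-2)$, which proves the result when $S\geq52$.

If $S<52$, take instead $g,g'\in\G$ and $x\in\X$ with $\|g-g'\|\geq1/2$ and $\|x\|\geq1/2$. Let $U$ send $g-g'$ to a positive multiple of $x$. Lemma \ref{sum}, with $M=\{0\}$ and the point mass at $x$, gives $I(U\G,\X)\geq1/512$. \fin

Propositions \ref{upper} and \ref{lower} prove (\ref{main}). The supremum over $U$ cannot be dropped in general, since $I(\G,\X)=0$ whenever $\G$ is orthogonal to $\X$. It can be dropped when one of the sets is invariant under rotations. Part (a) below is the natural setting for Proposition 1 of \citet{boq}, where only a bound on the norm of the curves is imposed.

\begin{prop}\label{ball}
\emph{(a)} Let $\X$ be the ball $RB$, or any dense subset of it, such as its infinitely differentiable elements. For every nonempty bounded $\G$,
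\[
I(\G,\X)\asymp R\sum_{n\geq1}\frac{b_n(\G)}{n}\qquad\text{and}\qquad I(\overline{\operatorname{conv}}\,\G,\X)\leq C\,I(\G,\X).
\]
\emph{(b)} For every nonempty bounded $\X$,
\[
I(B,\X)\asymp\sum_{n\geq1}\frac{d_{n-1}(\X)}{n}.
\]
\end{prop}

\pf In (a), $d_n(\X)=R$ for all $n$, and $I(U\G,RB)=I(\G,RB)$ for all $U$. This gives the upper bound, and the lower bound for the full ball.

Now let $\X$ be dense, let $Q$ be a probability measure on $RB$ and let $\eps>0$. There is a Borel map from $RB$ to a countable subset of $\X$ that moves each point by at most $\eps/\Delta$ (the case $\Delta=0$ is trivial). Replacing $Q$ by its image $Q'$ changes each distance between elements of $\cH$ by at most $\eps$. The elements of $\cH$ in a ball of radius $\eps$ for $Q'$ therefore form a set of diameter at most $3\eps$ for $Q$. Hence $I(\G,RB)\leq3I(\G,\X)$. The inequality for the convex hull follows because $\G$ and $\overline{\operatorname{conv}}\,\G$ have the same seminorm $\omega$.

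For (b), note that $UB=B$ and $b_n(B)=2$. \fin

Part (b) has a consequence for kernel methods. Let $\kappa$ be a bounded positive definite kernel with a separable, infinite-dimensional reproducing kernel Hilbert space, and take $\X=\{\kappa(\cdot,z)\}$ in that space. Its unit ball, as a class of functions of $z$, satisfies Pollard's condition over finitely supported measures if and only if $\sum_nd_n(\X)/n<\infty$.

The statement on convex hulls in (a) is special to dot product classes. That convex hulls can have much larger entropy is well known \citep{ckp}, and the following example makes the contrast explicit. Let $r_i$ be the Rademacher functions on $J$, and $\F=\{\pm r_i/\log(i+2):i\geq1\}$. The entropy of $\F$ in the supremum norm is at most $1/\eps+C$, so $\F$ satisfies Pollard's condition. Its convex hull contains the functions $(n\log(n+2))^{-1}\sum_{i\leq n}z_ir_i$, $z\in Z_n$. By (\ref{vg}), these are at mutual distances at least $n^{-1/2}/\log(n+2)$ in $L^2(\lambda)$. Lemma \ref{sum}, with $n=2^m$, shows that the uniform entropy integral of the convex hull is infinite.

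\section{Evaluation of the criterion on examples}\label{sec4}

The bounds are now applied to three ways of describing the directions: by covering numbers, by a modulus of continuity, and by coefficients in a basis.

The first two examples share a construction. Fix a nonzero, infinitely differentiable function $\theta$, supported in $(0,1)$, with $0\leq\theta\leq1$. For $n=2^m$ and $z\in\{-1,1\}^n$, let
\[
\theta_z(t)=\sum_{i=1}^nz_i\,\theta(nt-i+1),\qquad t\in J.
\]
Let $T_m$ be the set of these $2^n$ functions. Let $W_m$ be the subset of $n$ functions for which $z$ is a row of a fixed Hadamard matrix of order $n$.

\begin{lem}\label{bumps}
If $a_m,c_m\geq0$, $a_mT_m\subset\G$ and $c_mW_m\subset\X$ for all $m\geq0$, then
\[
I(\G,\X)\geq\frac{\|\theta\|^2}{128}\sum_{m\geq0}a_mc_m.
\]
\end{lem}

\pf We have $\ip{\theta_w}{\theta_z}=\|\theta\|^2\ip{w}{z}/n$, and the rows $w$ of a Hadamard matrix satisfy $\sum_w\ip{w}{u}^2=n|u|^2$. Under the uniform measure on $c_mW_m$, the distance between the functionals given by $a_m\theta_z$ and $a_m\theta_{z'}$ is therefore $a_mc_m\|\theta\|^2|z-z'|/n$. Apply (\ref{vg}) and Lemma \ref{sum} to those $m$ with $a_mc_m>0$. \fin

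\subsection{Conditions on covering numbers}

Bounds on the covering numbers of the directions and of the curves can be treated together. Infinite values are allowed, so either set may be left unrestricted.

\begin{prop}\label{cover}
Let $f,h:(0,1)\to[1,\infty]$ be nonincreasing. Consider the pairs of nonempty sets $\G,\X\subset B$ such that
\[
\log N_2(\eps,\G,\lambda)\leq f(\eps),\qquad N_2(\delta,\X,\lambda)\leq h(\delta)\qquad\text{for all }\eps,\delta\in(0,1).
\]
Pollard's condition holds for every such pair if and only if
\begin{equation}\label{double}
\int_0^1\!\!\int_0^1\log\min\{f(\eps),h(\delta)\}\dd\delta\dd\eps<\infty .
\end{equation}
If (\ref{double}) fails, there is such a pair with $I(\G,\X)=\infty$ that consists of infinitely differentiable functions bounded by one. When $h\equiv\infty$, it can be chosen with $\G\subset\X$.
\end{prop}

\pf Let $D(\eps)$ be the number of $n\geq1$ with $b_n(\G)>\eps$, and $K(\delta)$ the number of $n\geq1$ with $d_{n-1}(\X)>\delta$. By Fubini's theorem and monotonicity,
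\[
S(\G,\X)\leq\int_0^2\!\!\int_0^1\big(1+\log^+\min\{D(\eps),K(\delta)\}\big)\dd\delta\dd\eps .
\]
The centers of a $\delta$-cover span a subspace within $\delta$ of every point of $\X$, so $K(\delta)\leq h(\delta)$.

To bound $D(\eps)$, suppose that $b_n>\eps$. Let $\xi$ be a standard Gaussian vector of an $n$-dimensional subspace on which $\omega\geq\eps\|\cdot\|$. Take a minimal $\eps/4$-cover of $\G$, if there is a finite one, with centers $g_1,\dots,g_N$. They have norm at most $3/2$, and
\[
\eps\|\xi\|\leq\omega(\xi)\leq\tfrac\eps2\|\xi\|+\max_{i,j}\ip{\xi}{g_i-g_j}.
\]
Taking expectations and using (iii), we get $\frac38\eps\sqrt n\leq6\sqrt{\log N}$. Hence $D(\eps)\leq256\,\eps^{-2}f(\eps/4)$, and
\[
\log^+\min\{D(\eps),K(\delta)\}\leq\log(256/\eps^2)+\log\min\{f(\eps/4),h(\delta)\}.
\]
Thus (\ref{double}) implies $S<\infty$, and Proposition \ref{upper} applies.

For the converse, with the convention $\sup\emptyset=0$, define
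\[
a_m=\sup\{\eps:f(\eps)\geq2^{m+1}\},\qquad c_m=\sup\{\delta:h(\delta)\geq2^{m+1}\},
\]
and let $\G=\bigcup_{m\geq0}a_mT_m$ and $\X=\bigcup_{m\geq0}c_mW_m$.

Fix $\eps$. The sets $a_mT_m$ with $a_m\leq\eps$ are covered by one ball centered at zero, while $a_m>\eps$ implies $f(\eps)\geq2^{m+1}$. If $a_m>\eps$ for no $m$, or for infinitely many, the required bound is trivial. Otherwise, with $m$ the largest such index,
\[
N_2(\eps,\G,\lambda)\leq1+\sum_{j\leq m}2^{2^j}\leq\exp(2^{m+1})\leq e^{f(\eps)}.
\]
The same argument, with $1+\sum_{j\leq m}2^j=2^{m+1}$, gives $N_2(\delta,\X,\lambda)\leq h(\delta)$. On the other hand,
\begin{align*}
\sum_{m\geq0}a_mc_m&=\int_0^1\!\!\int_0^1\#\big\{m\geq0:\min\{f(\eps),h(\delta)\}\geq2^{m+1}\big\}\dd\delta\dd\eps\\
&\geq\int_0^1\!\!\int_0^1\big(\log_2\min\{f(\eps),h(\delta)\}-1\big)\dd\delta\dd\eps=\infty,
\end{align*}
so $I(\G,\X)=\infty$ by Lemma \ref{bumps}. If $h\equiv\infty$, enlarge $\X$ to the set of all infinitely differentiable functions bounded by one. \fin

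Taking $h\equiv\infty$ and rescaling gives the sufficiency of (\ref{loglog}). It also shows that for every nonincreasing $f\geq1$ with $\int_0^1\log f=\infty$ there is a counterexample of entropy at most $f$. That counterexample has a constant envelope, bounded curves and $\G\subset\X$, so it meets all the other hypotheses of Proposition 1 of \citet{boq}. At the opposite extreme, $f\equiv\infty$, the whole unit ball of directions is admissible as soon as $\int_0^1\log N_2(\delta,\X,\lambda)\dd\delta<\infty$, and this bound is also optimal.

\subsection{Directions and curves with a modulus of continuity}

For a continuous, concave, nondecreasing function $\varphi$ on $[0,1]$ with $\varphi(0)=0$, let $\Lambda_\varphi$ be the set of functions $x$ on $J$ such that $|x(t)|\leq\varphi(1)$ and $|x(s)-x(t)|\leq\varphi(|s-t|)$ for all $s,t$. For two such sets, the series criterion is exact without any rotation.

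\begin{prop}\label{dini}
For $\varphi$ and $\psi$ as above,
\[
I(\Lambda_\varphi,\Lambda_\psi)<\infty\quad\text{if and only if}\quad\int_0^1\frac{\varphi(t)\psi(t)}{t}\dd t<\infty.
\]
The same holds if one of the two sets is replaced by $B$ and the corresponding factor in the integral by $1$.
\end{prop}

\pf Approximation by step functions gives $d_n(\Lambda_\psi)\leq\psi(1/n)$ for $n\geq1$, and, with (\ref{bd}), $b_{n+1}(\Lambda_\varphi)\leq2\varphi(1/n)$. By monotonicity, the integral converges together with $\sum_n\varphi(1/n)\psi(1/n)/n$ and with $\sum_m\varphi(2^{-m})\psi(2^{-m})$. Sufficiency now follows from Proposition \ref{upper}.

For necessity, let $L\geq1$ be a Lipschitz constant for $\theta$, and $n=2^m$. Every $\theta_z\in T_m$ satisfies $|\theta_z(s)-\theta_z(t)|\leq2L\min\{1,n|s-t|\}$, whereas $\varphi(u)\geq\varphi(1/n)\min\{1,nu\}$ by concavity and monotonicity. Hence $(2L)^{-1}\varphi(2^{-m})T_m\subset\Lambda_\varphi$, and likewise for $\psi$. Lemma \ref{bumps} concludes the argument. For the last assertion, use $b_n(B)=2$, $d_n(B)=1$ and $T_m\subset B$. \fin

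For curves in a ball, then, the precise smoothness required of the directions is Dini's condition. Any positive H\"older exponent will do, while (\ref{boq}) requires an exponent greater than $1/2$. If $\varphi$ and $\psi$ behave near zero like $(\log1/t)^{-\alpha}$ and $(\log1/t)^{-\beta}$, Pollard's condition holds exactly when $\alpha+\beta>1$.

\subsection{Directions with few large coefficients}

In their analysis of sea waves, \citet{boq} build the directions from the first three sines or cosines, with estimated coefficients. One may wish to let the data choose the frequencies as well, and the resulting sets are usually not totally bounded.

Fix an orthonormal basis $(e_i)$ of $L^2(J)$. Let $g_1^*\geq g_2^*\geq\cdots$ be the absolute values of the coefficients of $g$, in decreasing order. The error of best $n$-term approximation on $\G$ is
\[
s_n(\G)=\sup_{g\in\G}\Big(\sum_{i>n}(g_i^*)^2\Big)^{1/2},\qquad n\geq0.
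\]

\begin{prop}\label{sparse}
For every nonempty bounded $\G$,
\[
I(\G,B)\leq C\sum_{n\geq1}\frac{s_{n-1}(\G)}{n}.
\]
If $\G$ is invariant under arbitrary changes of sign of the coefficients, the two sides are equivalent up to absolute constants.
\end{prop}

\pf We may assume $s_0=1$, so that $\Delta\leq2$. Write $\|x\|_\infty=\sup_i|\ip{x}{e_i}|$. We use an observation of \citet{mil70}: a subspace $E$ of dimension $N$ contains a unit vector with $\|x\|_\infty\leq N^{-1/2}$. Indeed, an extreme point of $\{x\in E:\|x\|_\infty\leq1\}$ has at least $N$ coefficients of modulus one. Otherwise it could be perturbed in both directions by a nonzero element of $E$ vanishing at those coefficients, since the remaining ones tend to zero.

For such a unit vector and $g\in\G$, separating the $n$ largest coefficients of $g$ gives $|\ip{x}{g}|\leq\sqrt{n/N}+s_n$. With $N=n^2$,
\begin{equation}\label{bs}
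b_{n^2}\leq2s_n+2n^{-1/2}.
\end{equation}

Now assume invariance under changes of sign. Given $g\in\G$ and $k\geq1$, let $v=\sum_iv_ie_i$ be what remains of $g$ after deleting its $k^2$ largest coefficients, and put $\tau=\|v\|$. Then $|v_i|\leq1/k$. Let $\xi=\sum_i\gamma_iv_ie_i$, with independent standard Gaussian $\gamma_i$. By invariance, $\omega(\xi)\geq2\sum_i|\gamma_i|v_i^2$. Inequality (\ref{width}), with $\sigma=1/k$, yields $\frac32\tau^2\leq2b_k\tau+28k^{-1/2}$. Solving for $\tau$ and taking the supremum over $g$,
\begin{equation}\label{sb}
s_{k^2}\leq2b_k+5k^{-1/4}.
\end{equation}

Any nonincreasing nonnegative sequence satisfies $\sum_na_n/n\leq3\sum_na_{n^2}/n$, as is seen by grouping the indices between consecutive squares. The two assertions follow from (\ref{bs}), (\ref{sb}) and Proposition \ref{ball}(a). The additive constants are absorbed because $s_0=1$ and, in the invariant case, $b_1=2$. \fin

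For the unit ball of $\ell_p$, $1\leq p<2$, the $s_n$ decay polynomially and the integral is finite, in agreement with \citet{ms}. The proposition also locates the boundary. For $\alpha>1/2$, the set of all $g$ with $g_i^*\leq i^{-1/2}(\log(i+1))^{-\alpha}$ has $s_n$ of order $(\log n)^{1/2-\alpha}$. It contains a fixed multiple of every $e_i$, so its covering numbers are infinite at small scales. Nevertheless, its dot product class on $B$ satisfies Pollard's condition exactly when $\alpha>3/2$.

\end{document}
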